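# Beyond the Wardrop approximation: how accurately Nash equilibria of large aggregative games can be computed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study aggregative games in which each of $M$ agents uses at most one unit of each resource, with convex private costs and convex individual and coupling constraints. The price of a resource is a nondecreasing $C^1$ function $p$ of its average usage. A Wardrop equilibrium is easy to compute, and it is a Nash equilibrium up to an error of order $1/M$ per unit of usage changed by a deviation. We determine how far below this error a polynomial-time algorithm can go, in terms of an explicit modulus $\omega_p$. First, logarithmically many Wardrop computations reach the error $\omega_p(\sqrt M)/M$, up to any tolerance. Second, let $p$ be convex and piecewise polynomial with bounded slope, and let $M$ be large. On games priced by translates of $p$, the error $\omega_p(C\sqrt M)/(CM)$ is PPAD-hard to reach whenever it is positive, where $C$ is an absolute constant. For convex prices whose derivative of order $k-1$ is Lipschitz, the best possible error has order $M^{-(k+1)/2}$, unless PPAD is solvable in polynomial time. Finally, under the same proviso, the optimal exponent for route choice with smoothed queuing delays is $3/2$.

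## I. Introduction

Large populations of vehicles, consumers or network users often interact only through prices that depend on their average behavior. The Nash equilibria of such *aggregative games* are difficult to handle, because each agent takes his own influence on the prices into account. The usual remedy is to ignore this influence, which leads to the Wardrop equilibrium.

Paccagnan, Gentile, Parise, Kamgarpour and Lygeros [1] quantified the loss for heterogeneous agents under coupling constraints. With $M$ agents, a Wardrop equilibrium is an $O(1/M)$-Nash equilibrium. For strongly monotone prices, the average strategies at the two variational equilibria are within $O(1/\sqrt M)$. Their algorithms reach a Nash equilibrium only under additional monotonicity conditions, and the Wardrop equilibrium serves as the substitute when these fail. This paper asks whether there is a better substitute, and how good the best one is.

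### Improving on the Wardrop equilibrium

The answer depends on the quantity

$$\omega_p(\lambda):=\sup_{s,s'}\big\{p'(s')-p'(s)-\lambda\,|p(s')-p(s)|\big\},\tag{1}$$

where $s,s'$ range over the domain of the price function $p$. It measures how far the slope of the price is from being a $\lambda$-Lipschitz function *of the price itself*.

Suppose that each resource has its own nondecreasing $C^1$ price. We let a central operator broadcast a regularized slope along with each price. The agents find a Wardrop equilibrium, the operator updates the slopes, and the procedure is repeated.

- This iteration contracts by a factor $1/2$, whatever the population size and the convex constraints.
- In the limit, no agent gains more than $\omega_p(\sqrt M)/M$ per unit of usage that he changes (Theorem 1).

The Nash operator need not be monotone, and the prices need not be convex.

### Limits of efficient computation

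We then show that this accuracy is optimal. The following results hold for every $M$ above a large absolute constant, with the number of resources as part of the input.

- Let $p$ be convex and piecewise polynomial with bounded slope. On games priced by translates of $p$, the per-unit error $\omega_p(C\sqrt M)/(CM)$ is PPAD-hard whenever it is positive (Theorem 2).
- For convex prices whose derivative of order $k-1$ is $1$-Lipschitz, the boundary between polynomial time and PPAD-hardness lies at per-unit error $\Theta(M^{-(k+1)/2})$ (Corollary 1). Each derivative is thus worth a factor $\sqrt M$.
- If only bounds on the slopes are assumed, improving the exponent in either of the two rates of [1] is PPAD-hard (Corollaries 1 and 2).
- If a price may depend on two resources, the error $c/M$ is PPAD-hard for a constant $c>0$, even for analytic monotone prices (Proposition 2).

### Application

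The route choice model of [1] has smoothed queuing delays. Its Nash equilibrium is computed there under the assumption that drivers are sufficiently attached to a preferred route. Without this assumption, we reach the per-unit error $O(M^{-3/2})$. We also show that finding an $M^{-3/2-\gamma}$-Nash equilibrium is PPAD-hard for every $\gamma>0$, even when each driver has only two short routes (Theorem 3).

*Organization:* Sections II and III set up the game and the regularized slopes. Section IV presents the algorithm and Section V the lower bounds. Section VI treats route choice.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $s_+:=\max\{s,0\}$, and $[x^i]_{i=1}^M$ stacks $M$ vectors. Square roots of vectors are taken entrywise.

## II. Problem formulation

We use the model of [1], with one price function per resource. Agent $i\in\{1,\dots,M\}$ chooses $x^i\in\mathcal X^i\subseteq[0,1]^n$ and pays

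$$J^i(x^i,\sigma(x)):=v^i(x^i)+\sum_{t=1}^n p_t(\sigma_t(x))\,x^i_t,\qquad \sigma(x):=\frac1M\sum_{j=1}^Mx^j .\tag{2}$$

We write $p(\sigma):=[p_t(\sigma_t)]_{t=1}^n$. The profile $x$ must also lie in a coupling set $\mathcal C$. We put $\mathcal Q:=\mathcal C\cap\prod_i\mathcal X^i$. The set $\mathcal Q^i(x^{-i})$ consists of the strategies to which agent $i$ can switch without leaving $\mathcal Q$.

**Assumption 1.** The sets $\mathcal X^i$ and $\mathcal C$ are closed and convex, and $\mathcal Q\neq\emptyset$. Each $v^i$ is convex and $C^1$. Each $p_t$ is $C^1$ on $[0,1]$, with $0\le p_t'\le L$. □

### A. Equilibrium definitions

The gain of agent $i$ from switching to $y$ is

$$G^i(x,y):=J^i(x^i,\sigma(x))-J^i\big(y,\sigma(x)+(y-x^i)/M\big).$$

**Definition 1 (Approximate Nash equilibrium).** A profile $x\in\mathcal Q$ is an *$\varepsilon$-Nash equilibrium* if $G^i(x,y)\le\varepsilon$ for all $i$ and all $y\in\mathcal Q^i(x^{-i})$. It is a *per-unit $\varepsilon$-Nash equilibrium* if $G^i(x,y)\le\varepsilon\|y-x^i\|_1$ for the same $i$ and $y$. □

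The first notion is that of [1]. The second gives bounds that do not depend on $n$. A per-unit $\varepsilon$-Nash equilibrium is a $D\varepsilon$-Nash equilibrium, where $D\le n$ is the largest $\ell_1$-diameter of a set $\mathcal X^i$.

For a vector of slopes $q\in\mathbb R^n_{\ge0}$, define

$$F_q(x):=\Big[\nabla v^i(x^i)+p(\sigma(x))+\tfrac1M\operatorname{diag}(q)\,x^i\Big]_{i=1}^M .$$

**Definition 2 (Wardrop solution with given slopes).** A profile $x\in\mathcal Q$ is a *$\tau$-solution for $q$* if $F_q(x)^\top(y-x)\ge-\tau\|y-x\|_1$ for all $y\in\mathcal Q$. □

The $0$-solutions for $q=0$ are the variational Wardrop equilibria of [1]. For general $q$, they are the variational Wardrop equilibria of the game in which $\frac1{2M}\sum_tq_t(x^i_t)^2$ is added to $v^i$. They exist, because $F_q$ is the gradient of the convex function

$$W_q(x):=\sum_iv^i(x^i)+M\sum_t\int_0^{\sigma_t(x)}p_t(s)\,ds+\frac1{2M}\sum_{i,t}q_t(x^i_t)^2.$$

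Consider a Wardrop equilibrium and a deviation $y$ that moves the average from $\sigma$ to $\sigma'$. The gain is at most $(p(\sigma)-p(\sigma'))^\top y$, so the per-unit error is at most $L/M$.

This order is attained even for linear prices. Take $\mathcal X^i=[0,1]$, $p(s)=s$ and $v^i(x^i)=-x^i/2$. Every Wardrop equilibrium has average $1/2$, and an agent with $x^i\ge1/2$ gains at least $1/(16M)$ by halving his usage.

### B. Computational model

Statements on running time and hardness refer to *rational games*. In these, the agents are listed individually, the constraints are rational linear inequalities, and each $v^i$ is a rational convex quadratic function. The prices are *piecewise polynomial*, by which we always mean finitely many pieces with rational coefficients and breakpoints. A polynomial-time algorithm for a PPAD-hard problem would give one for every problem in PPAD.

All our hard instances have costs that are convex in the agent's own strategy. They therefore have exact Nash equilibria [2].

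## III. Regularized price slopes

The marginal cost of agent $i$ on resource $t$ is $p_t(\sigma_t)+p_t'(\sigma_t)x^i_t/M$. Monotonicity can be lost where $p_t'$ changes much faster than $p_t$. We therefore replace $p_t'$ by

$$\hat q_t(s):=\max_{s'\in[0,1]}\big\{p_t'(s')-\sqrt M\,|p_t(s')-p_t(s)|\big\}.\tag{3}$$

This is McShane's Lipschitz envelope [3], with distances measured in price.

**Lemma 1.** *Under Assumption 1, the following hold on $[0,1]$.*

1. *$p_t'\le\hat q_t\le\min\{L,\ p_t'+\omega_{p_t}(\sqrt M)\}$.*
2. *$\hat q_t$ is Lipschitz, and $|\hat q_t'|\le\sqrt M\,p_t'$ almost everywhere.*
3. *$\big(\sqrt{\hat q_t(s)}-\sqrt{\hat q_t(\tilde s)}\big)^2\le\frac M4\,(p_t(s)-p_t(\tilde s))(s-\tilde s)$.* □

*Proof.* The first statement follows from (1) and from the choice $s'=s$ in (3). The triangle inequality gives $|\hat q_t(s)-\hat q_t(\tilde s)|\le\sqrt M|p_t(s)-p_t(\tilde s)|$, which implies the second.

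Since $p_t'\le\hat q_t$, for every $\delta>0$ we have $|(\sqrt{\hat q_t+\delta})'|\le\frac12\sqrt{Mp_t'}$ almost everywhere. Integrate between $\tilde s$ and $s$, apply the Cauchy–Schwarz inequality, and let $\delta\to0$ to obtain the third. ■

For an integer $k\ge1$, let $\mathcal P_k$ be the class of convex nondecreasing $C^1$ functions on $\mathbb R$ whose derivative of order $k-1$ exists and is $1$-Lipschitz.

**Lemma 2.**

1. *If $p$ is nondecreasing on an interval and $p'$ is $\Lambda$-Lipschitz, then $\omega_p(\lambda)\le\Lambda/(2\lambda)$.*
2. *If $p\in\mathcal P_k$, then $\omega_p(\lambda)\le(4k^2/\lambda)^{k-1}$.* □

See the Appendix for the proof.

## IV. An algorithm based on Wardrop equilibria

We first bound the effect of a change in the slopes.

**Lemma 3.** *Let Assumption 1 hold. Let $x,\tilde x$ be $\tau$-solutions for $q,\tilde q$, with averages $\sigma,\tilde\sigma$. Then*

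$$M\,(p(\sigma)-p(\tilde\sigma))^\top(\sigma-\tilde\sigma)\le\|\sqrt q-\sqrt{\tilde q}\|^2+2\tau Mn .\qquad\square$$

*Proof.* Adding the two inequalities of Definition 2 gives

$$(F_q(x)-F_{\tilde q}(\tilde x))^\top(x-\tilde x)\le2\tau Mn .$$

On the left, the terms in $\nabla v^i$ are nonnegative, and the price terms sum to $M(p(\sigma)-p(\tilde\sigma))^\top(\sigma-\tilde\sigma)$. For the remaining terms, note that for $y,\tilde y\in[0,1]$,

$$(q_ty-\tilde q_t\tilde y)(y-\tilde y)=(\sqrt{q_t}\,y-\sqrt{\tilde q_t}\,\tilde y)^2-(\sqrt{q_t}-\sqrt{\tilde q_t})^2y\tilde y\ \ge\ -(\sqrt{q_t}-\sqrt{\tilde q_t})^2 .$$

Sum over agents and resources and divide by $M$. ■

> **Algorithm 1**
>
> **Initialization:** choose $\tau\ge0$ and set $q_{(0)}=0$.
>
> **For** $l=0,1,2,\dots$
> 1. The agents compute a $\tau$-solution $x_{(l)}$ for $q_{(l)}$.
> 2. The operator broadcasts $q_{(l+1)}\leftarrow[\hat q_t(\sigma_t(x_{(l)}))]_{t=1}^n$.

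Step 1 is a monotone Wardrop problem, of the kind solved in a decentralized way in [1]. Step 2 uses only the price functions and the average strategy.

**Theorem 1.** *Let Assumption 1 hold, and put $\omega:=\max_t\omega_{p_t}(\sqrt M)$. Then $x_{(l)}$ is a per-unit $\varepsilon_l$-Nash equilibrium, with*

$$\varepsilon_l=\frac{\omega}{M}+\tau+\frac{2\sqrt{nL}}{M}\sqrt{4^{-l}L+\tau M}.\tag{4}$$

*For a rational game and $\delta\in(0,1)$, a per-unit $(\omega/M+\delta)$-Nash equilibrium can be computed in time polynomial in the input size and $\log(1/\delta)$.* □

*Proof.* Let $\Delta_l:=\|\sqrt{q_{(l+1)}}-\sqrt{q_{(l)}}\|$. Lemmas 1 and 3 give

$$\Delta_0^2\le nL,\qquad \Delta_{l+1}^2\le\tfrac14\big(\Delta_l^2+2\tau Mn\big).$$

Hence $\Delta_l^2\le n(4^{-l}L+\tau M)$. Also $\|q_{(l+1)}-q_{(l)}\|_\infty\le2\sqrt L\,\Delta_l$. It follows that $x:=x_{(l)}$ is a $\tau'$-solution for $q_{(l+1)}$, where $\tau':=\tau+2\sqrt L\Delta_l/M$.

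Fix an agent $i$ and $y\in\mathcal Q^i(x^{-i})$. If he changes his usage of resource $t$ to $z$, its average usage becomes $s(z):=\sigma_t(x)+(z-x^i_t)/M$. By Lemma 1, the derivative of his bill $z\,p_t(s(z))$ differs by at most $\omega/M$ from

$$g_t(z):=p_t(s(z))+\hat q_t(s(z))\,z/M .$$

The function $g_t$ is nondecreasing, because $Mg_t'=p_t'+\hat q_t+\hat q_t'z/M\ge0$ almost everywhere. Integrating from $x^i_t$ to $y_t$ and using the convexity of $v^i$, we get

$$-G^i(x,y)\ge\big(\nabla v^i(x^i)+[g_t(x^i_t)]_{t=1}^n\big)^\top(y-x^i)-\frac\omega M\|y-x^i\|_1 .$$

The vector in parentheses is block $i$ of $F_{q_{(l+1)}}(x)$. So $G^i(x,y)\le(\tau'+\omega/M)\|y-x^i\|_1$, which proves (4). The running time is established in the Appendix. ■

**Remark 1 (Charging of electric vehicles).** Theorem 1 covers the charging game of [1], including its grid constraints, once the maximum charging rate is scaled to one. In these units, [1] reaches a Nash equilibrium when $p_t''<8p_t'$. If $|p_t''|\le\sqrt M\,p_t'$, then $\omega=0$, and for $\tau=0$ the bound (4) halves in every round. For all other nondecreasing $C^1$ prices, the same holds down to the floor $\omega/M$.

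## V. Optimal accuracy in large populations

We now show that the floor in (4) is inherent. The idea is to build a one-way signal. A large group of agents can shift the usage of a pair of resources by about $1/\sqrt M$ at little cost to each member. A second group is exposed to the resulting change of slope, but is shielded from the change of price.

### A. The source problem

An instance of Pure-Circuit [4] consists of a set $V$ of nodes and a set of gates. The nodes of a gate are distinct, and every node is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to two rules.

- The output of a NOT gate (one input) or a NOR gate (two inputs) is $1$ if all inputs are $0$. It is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

The problem is PPAD-complete even if every node is the input of exactly one gate and the graph joining inputs to outputs is bipartite [4, Corollary 2.3]. We assume both properties.

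We use a variant of the encoding by threshold games in [4], [5]. Attach to each node $w$ an affine function $\ell_w$ on $\mathbb R^V$:

- If $w$ is the output of a NOT or NOR gate, $\ell_w(\xi)$ is the sum of $\xi$ over the inputs, minus $1/2$.
- The two outputs of a PURIFY gate with input $w'$ receive the functions $1/4-\xi_{w'}$ and $3/4-\xi_{w'}$.

On $[0,1]^V$ we have $-3/4\le\ell_w\le3/2$. Call $\xi\in[0,1]^V$ *consistent* if, for every $w$,

$$\ell_w(\xi)\ge\tfrac1{16}\ \Rightarrow\ \xi_w\le\tfrac1{16},\qquad \ell_w(\xi)\le-\tfrac1{16}\ \Rightarrow\ \xi_w\ge\tfrac{15}{16}.\tag{5}$$

**Lemma 4.** *Let $\xi$ be consistent. Any numbers $\hat\ell_w$ with $|\hat\ell_w-\ell_w(\xi)|\le1/16$ yield a solution of the instance.* □

*Proof.* Give $w$ the value $0$ if $\hat\ell_w\ge1/8$, the value $1$ if $\hat\ell_w\le-1/8$, and $\bot$ otherwise. By (5), a node with value $b\in\{0,1\}$ has $|\xi_w-b|\le1/16$. Moreover, $\ell_w\ge3/16$ forces the value $0$, and $\ell_w\le-3/16$ forces the value $1$.

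At a NOT or NOR gate, $\ell_w\le-3/8$ if all inputs are $0$, and $\ell_w\ge7/16$ if one input is $1$. At a PURIFY gate, both functions are at least $3/16$ if the input is $0$, and at most $-3/16$ if it is $1$. They differ by $1/2$, so one of them always has absolute value at least $1/4$. ■

### B. Encoding a circuit in the slopes

**Definition 3 (Window).** Let $p:\mathbb R\to\mathbb R$ be convex, nondecreasing, $C^1$ and piecewise polynomial. An *$M$-window* of $p$ is a tuple of rationals $(s_0,h,P,\rho)$, with $P>0$ and $0<\rho\le1$, such that

$$p'(s_0-h)\le(1-\rho)P,\qquad p'(s_0)=P,\qquad p'(s_0+25h)\le2P,\qquad \frac\rho M\le h\le\frac{10^{-5}\rho}{\sqrt M}.\quad\square$$

**Proposition 1.** *From an $M$-window of $p$ and a Pure-Circuit instance, one can construct a game in time polynomial in $M$ and the size of these data. It has $M$ agents, $n=2|V|$ resources, prices $p_t(s)=p(s+d_t)$, affine $v^i$ and no coupling constraint. Each of the following yields a solution of the instance in polynomial time:*

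1. *a per-unit $\dfrac{\rho P}{640M}$-Nash equilibrium;*
2. *a $\dfrac{\rho^2P}{51200M}$-Nash equilibrium;*
3. *a vector within $h$, in the maximum norm, of the average of an exact Nash equilibrium.* □

*Proof.* Put

$$N:=\lfloor M/3\rfloor,\quad \eta:=\frac\rho{320},\quad \theta:=\frac\eta M,\quad u:=2P\theta,\quad a:=\frac{16hM}N .$$

The bounds on $h$ force $M\ge10^{10}$, so $N\ge M/4$. They also give

$$\theta\le\frac h{320},\qquad u\le\frac{Ph}{160},\qquad a\le64h\le\frac\eta2,\qquad 200Pha\le\eta u .\tag{6}$$

*Construction.* There are three groups of $N$ identical agents. Any remaining agents use nothing. The first two groups correspond to the two sides of the bipartition. An agent in one of them *owns* the nodes on his side, and has a variable $y_w\in[0,1]$ for each such node. An agent in the third group is a *balancer*, and has a variable $z_w\in[-1,3]$ for every node.

Each node $w$ has two resources $w_1,w_2$. The usages and private costs are as follows.

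| Agent | Usage of $w_1$ | Usage of $w_2$ | Term in $v^i$ |
|---|---|---|---|
| owner of $w$ | $\frac12+\eta y_w$ | $\eta(1-y_w)$ | $-\eta y_w(1-\frac\rho2)\frac P{2M}$ |
| balancer | $\eta(3-z_w)$ | $\eta(1+z_w)$ | $-10\eta u z_w$ |
| owner of the inputs of $w$ | $a(1+\ell_w(y))$ | $a(1+\ell_w(y))$ | $-2p(s_0)\,a(1+\ell_w(y))$ |

Every strategy set is an injective affine image of a box and lies in $[0,1]^n$. Let $\xi_w$ and $\bar z_w$ be the group averages of $y_w$ and $z_w$. Choose the shifts $d_t$ so that the arguments of $p$ on $w_1$ and $w_2$ are $m-r$ and $m+r$, where

$$m:=s_0+16h\,\ell_w(\xi),\qquad r:=N\theta(\bar z_w-\xi_w).\tag{7}$$

Note that $|m-s_0|\le24h$. Let $\Gamma(r):=p(m+r)-p(m-r)$, which is nondecreasing in $r$.

Changing one variable by at most one moves a strategy by at most $2\eta+4a\le4\eta$ in $\ell_1$. The errors in items 1 and 2 equal $u/4$ and $\eta u$. Thus in all three cases the profile has the following property:

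> (H) No agent gains more than $\eta u$ by changing one variable by at most one.

We show that (H) makes $\xi$ consistent. Lemma 4 then concludes the proof. In item 3, the numbers $\hat\ell_w$ are read off from $m$ through (7).

*Step 1: $r\ge\theta$.* The derivative of a balancer's cost in $z_w$, divided by $\eta$, is

$$\Gamma(r)-10u+\theta\big[p'(m+r)(1+z_w)-p'(m-r)(3-z_w)\big].\tag{8}$$

Suppose $r<\theta$. Then $\bar z_w<2$, so some balancer can raise $z_w$ by one. During this move $r$ stays below $2\theta$, and $p'\le2P$ to the left of $m+2\theta$. Hence (8) is at most $4u-10u+4u=-2u$ throughout, which contradicts (H).

*Step 2: the two prices almost agree.* By Step 1 we have $\bar z_w>0$, so some balancer can lower $z_w$ by one. During this move $r$ stays at least $r_0:=r-\theta\ge0$, and (8) is at least $\Gamma(r_0)-14u$. By (H), $\Gamma(r_0)\le15u$.

Since $p'\ge P$ to the right of $s_0$, it follows that $m+r_0\le\max\{m,s_0\}+30\theta$. Therefore every $r'\in[r-\theta,r+\theta]$ satisfies

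$$r'\ge0,\qquad m+r'\le s_0+25h,\qquad 0\le\Gamma(r')\le19u .\tag{9}$$

*Step 3: the slope on $w_1$ reveals the sign of $\ell_w$.* If $\ell_w(\xi)\le-1/16$, then $m\le s_0-h$, and so $p'(m-r')\le(1-\rho)P$.

If $\ell_w(\xi)\ge1/16$, then $m\ge s_0+h$. In this case $m-r'\ge s_0$, since otherwise $\Gamma(r')\ge Ph\ge160u$. So $p'(m-r')\ge P$.

*Step 4: the owners follow the slope.* Let one owner vary $y_w$ over $[0,1]$. At node $w$, the value $m$ is unchanged, and $r$ becomes some $r'$ as in (9). The resources $w_1,w_2$ and the term in the first row of the table contribute

$$\eta\,\frac{p'(m-r')-(1-\rho/2)P}{2M}\tag{10}$$

to the derivative of his cost, up to an error of at most $20\eta u$. Of this error, $19\eta u$ comes from $\Gamma(r')$, and $\eta u$ comes from the usages $\eta y_w$ and $\eta(1-y_w)$.

The variable $y_w$ also affects at most four resources of other nodes, each at rate $\pm a$. Their averages move by at most $a/M\le\theta$. By (9) at those nodes, his marginal cost on each such resource differs from $p(s_0)$ by at most

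$$48Ph+19u+u+3u\le50Ph .$$

The four terms bound, in order, $|p(m)-p(s_0)|$, the price gap, the price change caused by the move, and the term $p'x^i_t/M$. The constant $p(s_0)$ is cancelled by the last row of the table. These resources therefore add an error of at most $200Pha\le\eta u$.

If $|\ell_w(\xi)|\ge1/16$, then by Step 3 the quantity (10) has the sign of $\ell_w(\xi)$. Its magnitude is at least $\eta\rho P/(4M)=40\eta u$. The full derivative thus has the same sign, and magnitude at least $19\eta u$, on all of $[0,1]$. By (H), every owner is within $1/19$ of the preferred endpoint. This gives (5). ■

### C. Matching bounds

**Theorem 2.** *Let $C:=10^6$ and $M\ge M_0:=10^{11}$. Let $p:\mathbb R\to\mathbb R$ be convex, nondecreasing, $C^1$ and piecewise polynomial, with bounded slope. Consider the rational games with $M$ agents whose prices are translates of $p$.*

1. *A per-unit $\big(\omega_p(\sqrt M)/M+\delta\big)$-Nash equilibrium can be computed in time polynomial in the input size and $\log(1/\delta)$.*
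2. *If $\omega_p(C\sqrt M)>0$, it is PPAD-hard to compute a per-unit $\omega_p(C\sqrt M)/(CM)$-Nash equilibrium. This holds with affine $v^i$ and no coupling constraint.* □

*Proof.* 1) This is Theorem 1, since translating $p$ and restricting it to $[0,1]$ do not increase (1).

2) Put $\lambda:=C\sqrt M$, $\omega:=\omega_p(\lambda)$ and $\varphi:=p'-\lambda p$. By convexity, $\omega=\sup_{s\le s'}\{\varphi(s')-\varphi(s)\}$. The two unbounded pieces of $p$ are affine, and $\varphi$ is nonincreasing on them. The supremum is therefore attained at some $\underline s<\bar s$.

Let $\bar P:=p'(\bar s)$. Then $0\le p'(\underline s)\le\bar P-\omega$. The point $\bar s$ maximizes $\varphi$ on $[\underline s,\infty)$, and $p(s)-p(\bar s)\le(s-\bar s)p'(s)$ by convexity. Hence

$$p'(s)\,\big(1-\lambda(s-\bar s)\big)\le\bar P\qquad\text{for all }s\ge\underline s.\tag{11}$$

Choose rationals

$$\rho\in\Big[\frac\omega{800\bar P},\frac\omega{400\bar P}\Big],\qquad h\in\Big[\frac{4\rho}\lambda,\frac{5\rho}\lambda\Big],\qquad s_0\in\Big[\bar s,\bar s+\frac h2\Big],$$

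and put $P:=p'(s_0)\ge\bar P$. Note that $\rho\le1/400$. According to whether $\bar s-h/2$ lies to the left or to the right of $\underline s$, we use convexity or (11) to get

$$p'(s_0-h)\le p'(\bar s-h/2)\le\max\Big\{\bar P-\omega,\ \frac{\bar P}{1+2\rho}\Big\}\le(1-\rho)P .$$

By (11) we also have $p'(s_0+25h)\le\bar P/(1-130\rho)\le2P$. The bounds on $h$ in Definition 3 hold because $M\ge M_0$.

We have found an $M$-window with $\rho P\ge\omega/800$. It depends only on $p$ and $M$, so Proposition 1 gives the required reduction. ■

We have not optimized $C$ or $M_0$. For smoothness classes, the change of argument in $\omega_p$ costs only a constant factor.

**Corollary 1.** *For every integer $k\ge1$ there are $c_k,C_k>0$ such that the following hold for rational games with prices in $\mathcal P_k$.*

1. *A per-unit $C_kM^{-(k+1)/2}$-Nash equilibrium can be computed in polynomial time. It is a $C_k\,n\,M^{-(k+1)/2}$-Nash equilibrium.*
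2. *For each $M\ge M_0$, the error $c_kM^{-(k+1)/2}$ is PPAD-hard, in either sense of Definition 1.*
3. *For all constants $A,\gamma>0$, with $M$ part of the input, it is PPAD-hard to compute an $n^AM^{-(k+1)/2-\gamma}$-Nash equilibrium.* □

*Proof.* 1) Combine Theorem 1 and Lemma 2.

2) We exhibit windows with $h:=10^{-5}\rho/\lceil\sqrt M\rceil$ and apply Proposition 1.

For $k\ge2$, take $p(s)=s_+^k/k!$, $\rho=1/(50k)$, $s_0=50kh$ and $P=p'(s_0)$. Then

$$p'(s_0-h)=(1-\rho)^{k-1}P,\qquad p'(s_0+25h)=\big(1+\tfrac1{2k}\big)^{k-1}P\le2P,$$

and $P$ has order $M^{-(k-1)/2}$.

For $k=1$, take $\rho=1/2$, $s_0=0$ and $P=1$. Let $p'$ rise linearly from $1/2$ to $1$ on $[-h,0]$ and be constant on either side.

3) These windows are computable from $M$, and $n=2|V|$ does not depend on $M$. Choose $M\ge M_0$ polynomial in $n$ with $n^AM^{-\gamma}\le c_k$. ■

The next result concerns the distance between average strategies. Its first part is a version of [1, Theorem 1].

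**Corollary 2.** *Consider rational games without coupling constraints whose prices are convex and satisfy $1/2\le p_t'\le1$. The averages of any Nash equilibrium and any Wardrop equilibrium are within $\sqrt{2n/M}$. There is an absolute constant $c>0$ such that, for each $M\ge M_0$, it is PPAD-hard to find a vector within $c/\sqrt M$ of the average of some Nash equilibrium. With $M$ part of the input, the same holds for the distance $n^AM^{-1/2-\gamma}$, for all $A,\gamma>0$.* □

*Proof.* A Nash equilibrium with average $\sigma$ is a $0$-solution for $q=[p_t'(\sigma_t)]_{t=1}^n$. Lemma 3 with $\tilde q=0$ gives the first claim. For the others, use item 3 of Proposition 1 with the window constructed above for $k=1$, and choose $M$ as in Corollary 1. ■

Finally, smoothness helps only because each price depends on a single resource.

**Proposition 2.** *Modify (2) by grouping the resources in pairs. Let the two prices of a pair be the gradient of the convex analytic function*

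$$(s_1,s_2)\mapsto\frac{(s_1-b)^2}{2(1+s_2)},$$

*where $b\in[0,1]$ is rational. There is an absolute constant $c>0$ such that, for each $M\ge M_0$, it is PPAD-hard to compute a $c/M$-Nash equilibrium of such games.* □

See the Appendix for the proof.

### D. Comparison with the literature

The convergence of Nash to Wardrop equilibria goes back to [6]. Rates for heterogeneous populations appear in [1], [7], [8]. These works bound the error of Wardrop-type approximations. The results above concern the best error that any efficient algorithm can guarantee.

Monotonicity and uniqueness under restrictions on the costs are studied in [1], [9], [10]. Exact equilibria of affine games on polymatroids are computed in [11]. Freezing the price slope to obtain a convex program is an old idea for Cournot markets [12]. The new ingredients in Theorem 1 are the envelope (3) at scale $\sqrt M$ and the contraction in the variable $\sqrt q$. Together they give a guarantee without any curvature restriction.

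Klimm and Warode [13] prove PPAD-completeness for splittable routing with player-specific affine costs. The closest hardness result is that of Hajiaghayi and Mahdavi [14]. They find thresholds on the degree of the price in network Cournot competition, and beyond these they use curvature to encode a polymatrix game. For mixed equilibria of anonymous games with few actions, the trade-off between accuracy and population size is studied in [15], [16]. To our knowledge, no earlier work determines this trade-off for the games (2).

## VI. Route choice in a road network

In the route choice game of [1], the resources are the edges of a common directed graph. The set $\mathcal X^i$ consists of the unit flows from the origin of driver $i$ to his destination, with at most one unit on each edge. The cost $v^i$ penalizes departures from a preferred route, and the coupling constraints cap the traffic on each edge.

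The travel time $p_e$ is a convex $C^1$ function. It is constant up to the onset of congestion, then quadratic, then affine. In the notation of [1], its second derivative is at most $1/(4f_e\Delta_e)$. Our hard instances use only the first two pieces:

$$p_e(s)=p_e^0+(s-s_e)_+^2,\qquad p_e^0>0,\quad s,s_e\in[0,1].\tag{12}$$

**Theorem 3.**

1. *Consider a rational route choice game in which every $p_e'$ is $\Lambda$-Lipschitz. A per-unit $\big(\frac\Lambda2M^{-3/2}+\delta\big)$-Nash equilibrium can be computed in time polynomial in the input size and $\log(1/\delta)$.*
2. *For every $\gamma>0$, with $M$ part of the input, it is PPAD-hard to compute an $M^{-3/2-\gamma}$-Nash equilibrium. This holds with travel times (12), $v^i=0$ and no coupling constraint. The network can be taken acyclic with at most $M^\gamma$ edges, and each driver has exactly two routes, of at most seven edges each.* □

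The first part follows from Theorem 1 and Lemma 2. On the instances of the second part it gives an $O(M^{-3/2})$-Nash equilibrium with an absolute constant. The exponent is therefore optimal for the usual notion of error as well.

The second part needs a separate construction, given in the Appendix. Proposition 1 relies on usages of order $1/\sqrt M$, whereas a route either contains an edge or does not. We obtain the same attenuation from a chain of $O(\log M)$ stages, each of which halves a flow and doubles a delay.

## VII. Conclusions

The modulus $\omega_p$ at scale $\sqrt M$ governs how accurately a Nash equilibrium can be computed when each resource has its own convex price. If only the slopes are bounded, the Wardrop equilibrium already has the best exponent that one can hope for. For smoother prices it can be improved, and a short sequence of Wardrop computations attains the best exponent.

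Our lower bounds need a growing number of resources, and they do not cover the special constraint sets of the charging game. We also leave open the sharp constant in the argument of $\omega_p$, and a counterpart of Theorem 2 for each nonconvex price.

## Appendix: Proofs

### Proof of Lemma 2

1) Suppose $\Delta:=p'(s')-p'(s)>0$. Then $|s'-s|\ge\Delta/\Lambda$ and $p'(s')\ge\Delta$. Hence $|p(s')-p(s)|\ge\Delta^2/(2\Lambda)$. Finally, $\Delta-\lambda\Delta^2/(2\Lambda)\le\Lambda/(2\lambda)$.

2) The case $k=1$ is immediate, and $k=2$ follows from the first part. Let $k\ge3$, $f:=p'$ and $b:=4k^2/\lambda$.

Fix $s$. On $[s-b,s]$ we have $0\le f\le f(s)$. The Taylor polynomial of $f$ at $s$ of degree $k-2$ is therefore bounded in absolute value by $f(s)+b^{k-1}$ on that interval. Markov's inequality states that a polynomial $T$ of degree $d$ satisfies $\max|T'|\le(2d^2/b)\max|T|$ on an interval of length $b$. Thus

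$$f'(s)\le\tfrac\lambda2\big(f(s)+b^{k-1}\big).$$

So $f'-\lambda f\le0$ wherever $f\ge b^{k-1}$. For $s\le s'$, the expression in (1) equals

$$\int_s^{s'}(f'-\lambda f)\le\int_{\{f<b^{k-1}\}}f'\le b^{k-1}.$$

For $s>s'$ it is nonpositive. ■

### Running time in Theorem 1

By (4), it suffices to take $l$ and $\log(1/\tau)$ polynomial in the input size and $\log(1/\delta)$. Evaluating (3) amounts to maximizing a univariate piecewise polynomial, which can be done to the required accuracy in polynomial time.

Round $q_{(l)}$ to a nonnegative rational vector within $\tau/2$ in each entry. A $\tau/2$-solution for the rounded vector is a $\tau$-solution for $q_{(l)}$. This rounding also keeps the bit lengths bounded from round to round. It remains to compute a $\tau$-solution for a rational $q$.

Let $\Lambda$ be a Lipschitz constant of $F_q=\nabla W_q$ of polynomial bit length. The ellipsoid method [17] finds a rational $x\in\mathcal Q$ with $W_q(x)\le\min_{\mathcal Q}W_q+\tau^2/(8\Lambda)$. Let $x^+$ be the projection of $x-F_q(x)/\Lambda$ on $\mathcal Q$. It is computable exactly by convex quadratic programming [18].

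This step decreases $W_q$ by at least $\frac\Lambda2\|x^+-x\|^2$, so $\|x^+-x\|\le\tau/(2\Lambda)$. The optimality condition of the projection gives, for all $y\in\mathcal Q$,

$$F_q(x^+)^\top(y-x^+)\ge-2\Lambda\|x^+-x\|\,\|y-x^+\|\ge-\tau\|y-x^+\|_1.\qquad\blacksquare$$

### Proof of Proposition 2

Use the groups and variables of Proposition 1. Let $\eta$ now be a small rational constant, and let $\theta:=\eta/M$. At node $w$:

- an owner of $w$ uses $\frac12+\eta y_w$ of $w_1$;
- a balancer uses $\eta(3-z_w)$ of $w_1$;
- an owner of the inputs of $w$ uses $(2-\ell_w(y))/3$ of $w_2$.

All other usages are zero. Choose $b$ so that $r:=\sigma_{w_1}-b=N\theta(\xi_w-\bar z_w)$. The two prices are $\alpha r$ and $-\alpha^2r^2/2$, where $\alpha:=1/(1+\sigma_{w_2})\in[1/2,1]$.

No agent uses both resources of a pair. His bill on $w_1$ is a convex quadratic. His bill on $w_2$ has the form $-r^2x/(2(d+x/M)^2)$ with $d\ge1$, which is convex for $x\in[0,1]$ and $M\ge2$.

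The factor $\alpha$ increases with $\ell_w(\xi)$, at a rate of at least $1/48$. Let $\alpha_0$ be its value at $\ell_w=0$. The only private cost is $-\eta\alpha_0y_w/(2M)$, paid by each owner of $w$.

Consider an $\eta^2/M$-Nash equilibrium. A balancer's marginal cost on $w_1$ is $\alpha(r+x^i_{w_1}/M)$. If $r>3\theta$, some balancer can raise $z_w$ by one and gain more than $\eta^2/M$. If $r<-7\theta$, some balancer can do so by lowering $z_w$ by one. Hence $|r|\le7\theta$ at every node.

It follows that the derivative of an owner's cost in $y_w$ equals

$$\frac{\eta(\alpha-\alpha_0)}{2M}+O\Big(\frac{\eta^2}M\Big)$$

on all of $[0,1]$, with an absolute implied constant. Suppose $|\ell_w(\xi)|\ge1/16$. For small $\eta$, this derivative has the sign of $\ell_w(\xi)$ and magnitude at least $16\eta^2/M$. So $\xi$ is consistent, and Lemma 4 applies. ■

### Proof of Theorem 3, second part

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Fix a sufficiently small power of two $\beta$. Let the integer $K$ be sufficiently large in terms of $\beta$ and $\gamma$, with $2^K\ge|V|^{1/\gamma}$. We can take $2^K$ polynomial in $|V|$. Put

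$$H:=\beta^22^K,\qquad N:=2^KH,\qquad N':=K^44^K,\qquad \varepsilon:=\beta^6H .$$

Multiply all costs by $M^2$. An edge with *excess* $Y_e:=M(\sigma_e-s_e)$ then has congestion delay $\pi_e:=(Y_e)_+^2$. We show that an $\varepsilon$-Nash equilibrium in these units solves Pure-Circuit.

*Construction.* Each node $w$ has its own stages $0,\dots,K$ of congestible edges. Stage $j<K$ consists of two edges $e_j^+,e_j^-$, and stage $K$ consists of one edge $e_K$. The node has the following types of drivers.

- For each $j=1,\dots,K$ and each sign, there is a *relay type* $(j,\pm)$ with $N'$ drivers. Its lower route uses $e_{j-1}^\pm$. Its upper route uses all of stage $j$, with $e_j^+$ before $e_j^-$.
- There is one *signal type* with $N$ drivers. Its route $\pm$ starts with $e_0^\pm$. If $w$ feeds a NOT or NOR gate, route $+$ continues through the edge $e_K$ of the output. If $w$ feeds a PURIFY gate, route $-$ continues through the edges $e_K$ of both outputs.

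The congestible edges are vertex-disjoint, and every type has its own origin and destination. Consecutive elements of a route are joined by a link with $s_e=1$, which is never congested. The two relay types of a stage share the link from $e_j^+$ to $e_j^-$.

There are only three kinds of links between congestible edges:

- from $e_j^+$ to $e_j^-$, for $1\le j<K$;
- from stage $0$ to stage $K$ of another node;
- between the edges $e_K$ of the two outputs of a PURIFY gate.

No edge enters an origin or leaves a destination. So the network is acyclic, and each type has exactly its two intended routes.

Each route has a private first link, which we use to set free-flow times. The two routes of a relay type have equal free-flow time. Route $+$ of a signal type is faster than route $-$ by $\beta H$.

Write the signal flows as $N(1\pm\xi_w)/2$. Write the lower-route flow of type $(j,\pm)$ as $N'/2+T_j^\pm$, and let $T_j:=T_j^++T_j^-$. Abbreviate $\ell:=\ell_w(\xi)$. Since $\xi\in[-1,1]^V$, we have $|\ell|\le3$. Choose the onsets $s_e$ so that

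$$Y_0^\pm=T_1^\pm\pm\tfrac N2\xi_w,\qquad Y_j^\pm=T_{j+1}^\pm-T_j\ \ (1\le j<K),\qquad Y_K=\tfrac N2\ell-T_K .\tag{13}$$

Telescoping gives

$$\sum_{j<K}2^{-j}(Y_j^++Y_j^-)+2^{1-K}Y_K=H\ell .\tag{14}$$

The coefficients on the left sum to at most $4$.

Consider a relay driver with fraction $y$ on the lower route. Let $D$ be the delay of the lower route minus that of the upper route. A deviation raises $\pi_e$ by at most $2(Y_e)_++1$. Hence, for every $y'\in[0,1]$,

$$D\,(y-y')\le\varepsilon+\sum_e\big(2(Y_e)_++1\big),\tag{15}$$

where the sum runs over the at most three congestible edges on his routes.

*Step 1: every relay type splits almost evenly.* Keep the signal flows fixed. Consider the alternative relay flows given by

$$T_1^\pm=\tfrac12(H\ell\mp N\xi_w),\qquad T_j^\pm=2^{j-2}H\ell\quad(j\ge2).$$

They are feasible. They give excess $H\ell/2$ on both edges of stage $0$, and excess zero on the other edges of the node.

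Let $\hat Y$ be the largest $(Y_e)_+$ at the node in the equilibrium. Sum (15) over its $2KN'$ relay drivers, with $y'$ given by the alternative flows. This yields

$$\hat Y^3-3H\hat Y^2\le2KN'(\varepsilon+6\hat Y+3).$$

Hence $\hat Y=O(\sqrt{KN'})$. By (14), an edge in stage $j$ has $|Y_e|=O(2^j\sqrt{KN'})$. Solving (13) for the flows gives

$$|T_j^\pm|=O\big(K2^K\sqrt{KN'}+N\big)=O(N'/\sqrt K).$$

So the mean of $y$ over each relay type is within $\beta^3$ of $1/2$.

*Step 2: delays double from stage to stage.* Each relay type contains a driver with $y\ge1/4$ and a driver with $y\le3/4$. Let $\Pi_j$ be the total delay of stage $j$, and let $\pi$ be the delay of either edge of stage $j-1$. Apply (15) to these two drivers and use $8\sqrt{\pi_e}\le\pi_e/K+16K$. For large $K$ we get

$$|\pi-\Pi_j|\le(\pi+\Pi_j)/K+5\varepsilon .$$

With $\kappa:=(K+1)/(K-1)$, this gives $\pi\le\kappa\Pi_j+10\varepsilon$ and $\Pi_j\le\kappa\pi+10\varepsilon$. Summing over the two edges of stage $j-1$, each of $2^{j-1}\Pi_{j-1}$ and $2^j\Pi_j$ is at most $\kappa$ times the other, plus $10\cdot2^j\varepsilon$.

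Now $\kappa^K\le9$ and $2^K\varepsilon=\beta^4H^2$. Chaining these inequalities and taking square roots, we obtain

$$2^{j/2}(Y_e)_+=O\big(2^{j'/2}(Y_{e'})_++\beta^2H\big)\tag{16}$$

for any two edges $e,e'$ of the node, in stages $j,j'$.

Let $B:=(Y_0^+)_++(Y_0^-)_+$. We draw three conclusions from (14) and (16).

- (a) If $\ell\le0$, some excess is nonpositive. Hence $B=O(\beta^2H)$.
- (b) If $\ell\ge1/16$, some excess is at least $H/64$. Hence $B=\Omega(H)$.
- (c) In every case, either some excess is nonpositive, or all are positive and $Y_0^+\le3H$. Hence $2^{j/2}(Y_e)_+=O(H)$ on every edge. In particular, the delay of $e_K$ is $O(\beta^2H)$, and for large $K$ so is its slope $2(Y_K)_+$.

*Step 3: the signal drivers respond to $B$.* By (c), applied at all nodes, the derivative of any driver's cost is $O(H)$-Lipschitz in his own fraction. Recall that $\varepsilon=\beta^6H$. If he has room to move by $\beta^3$ in the descent direction, his derivative must therefore be $O(\beta^3H)$ in absolute value.

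At the given loads, the derivatives of the drivers of one type are the values of a single nondecreasing affine function of $y$, with slope $O(H)$. For a relay type, consider a driver on each side of the mean. By Step 1, the value of this function at $y=1/2$ is $O(\beta^3H)$.

The types $(1,+)$ and $(1,-)$ have the same congestible edges on their upper routes. Subtracting their values at $y=1/2$ gives

$$\psi(Y_0^+)-\psi(Y_0^-)=O(\beta^3H),\qquad\psi(Y):=Y_+^2+Y_+ .$$

Now consider a signal driver with fraction $y$ on route $+$. Stage $0$ contributes $\psi(Y_0^+)-\psi(Y_0^-)+B(2y-1)$ to his derivative. By (c), the edges of other nodes contribute $O(\beta^2H)$. His derivative is therefore

$$B\,(2y-1)-\beta H+O(\beta^2H).\tag{17}$$

For small $\beta$, this has three consequences.

- If $y\le1/2$, then (17) is at most $-\beta H/2$ and he has room to increase $y$, which is impossible. So $\xi_w\in[0,1]$.
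- If $\ell\le-1/16$, then by (a) the quantity (17) is at most $-\beta H/2$. So $y>1-\beta^3$.
- If $\ell\ge1/16$, he has room to decrease $y$. So (b) gives $2y-1=O(\beta)$.

Since $\xi_w$ is the mean of $2y-1$, the vector $\xi$ is consistent, and Lemma 4 applies.

*Step 4: size and accuracy.* The population satisfies $4^K\le M\le3|V|K^54^K$, so the reduction is polynomial. Moreover, $|V|\le M^{\gamma/2}$ and $K\le\log_4M$. For large $K$, the network has $O(|V|K)\le M^\gamma$ edges. In the original units, the accuracy is

$$\frac\varepsilon{M^2}=\frac{\beta^82^K}{M^2}\ge\frac{\beta^8M^{-3/2}}{\sqrt{3|V|K^5}}\ge M^{-3/2-\gamma}.\qquad\blacksquare$$
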